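# Attainable Batch-Size Curves of Stochastic Gradient Descent with Constant and Decaying Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of iterations $K(b)$ that stochastic gradient descent (SGD) needs to reach a given gradient norm is usually described as a decreasing convex function of the batch size $b$, with one critical batch size minimizing the oracle complexity $bK(b)$. This description comes from upper bounds. We ask which functions $K$ actually occur on a fixed problem, up to a common time scale and an arbitrarily small relative error. We study linear regression with learning rates of order $k^{-a}$, where $0\le a<1$. For the squared loss and $a<1/2$, the curves that occur are exactly the nonincreasing ones. The threshold $1/2$ is sharp: for $a\ge1/2$, we prove a law of diminishing returns whose constant is independent of the data, the dimension, and the precision. For every nonquadratic smooth convex loss with quadratic growth at its minimum, all positive curves occur, for every $a$. We also show that, even for least squares, the oracle complexity can have arbitrarily many deep local minima, and the critical batch size for one learning rate need not bound that for another.

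## 1. Introduction

### 1.1 Background

A larger batch makes each iteration of SGD less noisy and more expensive. Experiments on neural networks [2, 3] show that the number of iterations first falls as the batch size grows and then levels off. This transition has been analyzed for least squares and interpolating models [4, 5] and for a noisy quadratic model [6]. The worst case of SGD over a function class has been studied for both nonconvex [7] and convex [8] objectives.

Imaizumi and Iiduka [1] considered a constant learning rate and staircase learning rates of order $k^{-a}$. They solved a convergence bound for the number of iterations sufficient to reach precision $\epsilon$. The resulting function of $b$ is decreasing and convex. Its product with $b$, the stochastic first-order oracle (SFO) complexity, is convex, and the minimizer is called the critical batch size. Formulas of this kind have since been used to design schedulers [9].

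### 1.2 Motivation

A bound can be convex without the bounded quantity being convex. This distinction matters because experiments measure the curve of one fixed problem. For example, Table 3 of [1] reports two measured critical batch sizes, $2^2$ and $2^4$, for a single network, dataset, and learning rate. Section 4.3 of [1] predicts the critical batch size for $a=3/4$ by multiplying the one measured for $a=1/4$ by $3/2$. We therefore ask:

*Which functions of the batch size can be the true number of iterations of SGD on a fixed problem?*

The closest result we know is due to Qian and Klabjan [10]. They showed that, in linear regression, the mean squared gradient norm at each iteration decreases with $b$. This gives one constraint for one loss. We know of no earlier converse. The form of our question follows the theorem that GMRES can have any nonincreasing convergence curve [11] and the construction of prescribed generalization curves in [12].

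### 1.3 Contribution

Table 1 summarizes the results. Attainability is defined in Section 2.3.

**Table 1.** Curves $b\mapsto K(b)$ attainable by linear regression

| Loss | Learning rate | Attainable curves |
|---|---|---|
| Squared | Constant, or $a\in(0,\frac12)$ | Exactly the nonincreasing curves |
| Squared | $a\in[\frac12,1)$ | A proper subset of the nonincreasing curves |
| Nonquadratic | Constant, or $a\in(0,1)$ | All positive curves |

#### 1.3.1 A sharp threshold for least squares

For $a<1/2$, monotonicity is the only constraint (Theorem 3.1). For $a\ge1/2$, the saving from one doubling of the batch size controls the saving from the next (Theorem 3.2).

#### 1.3.2 No constraint for other losses

For the Huber loss, the log-cosh loss, or any other nonquadratic loss satisfying (C1) below, the curve can rise and fall in any prescribed way (Theorem 3.3).

#### 1.3.3 Critical batch sizes

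For all the learning rates above, the SFO complexity of least squares can have any number of valleys separated by arbitrarily high barriers. Moreover, the ratio of critical batch sizes predicted to be $3/2$ can be arbitrarily large (Theorem 4.1). These statements concern true iteration counts and are compatible with the upper bounds in [1].

## 2. Regression Problems and SGD

### 2.1 Linear regression with a convex loss

Write $[B]=\{1,\dots,B\}$. Given matrices $A_i$, label vectors $y_i$, and a loss $\ell:\mathbb R\to\mathbb R$, we minimize
$$
f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\sum_j\ell\big((A_i\theta-y_i)_j\big).
$$
The dimension and the number of outputs are arbitrary. A problem is *single-output* if each $A_i$ has one row. The *squared loss* is $\ell(z)=z^2/2$.

### 2.2 SGD

#### 2.2.1 Conditions and algorithm

- **(C1)** $\ell$ is convex, $\ell'$ is $1$-Lipschitz, and $\ell'(0)=0$. For some $\mu>0$, we have $z\ell'(z)\ge\mu z^2$ whenever $|z|\le1$.
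- **(C2)** $\|A_i\|^2\le L$ for all $i$, so each $f_i$ is convex and $L$-smooth.
- **(C3)** The indices $i_{k,j}$ are independent and uniform on $[n]$.

From a deterministic point $\theta_0$, SGD with batch size $b$ computes
$$
\theta_{k+1}=\theta_k-\frac{\alpha_k}{b}\sum_{j=1}^b\nabla f_{i_{k,j}}(\theta_k).
$$

#### 2.2.2 Learning rates

Fix $\alpha\in(0,2/L)$ and an integer $T\ge1$, and let
$$
\alpha_k=\frac{\alpha}{(\lfloor k/T\rfloor+1)^a}.
$$
Following [1], we distinguish **(Constant)** $a=0$, **(Decay 1)** $0<a<1/2$, **(Decay 2)** $a=1/2$, and **(Decay 3)** $1/2<a<1$. The same learning rate is used for all batch sizes.

In every problem we construct, all $f_i$ are minimized at $0$. Each SGD step is nonexpansive and fixes $0$, so $\|\theta_k\|\le\|\theta_0\|$. The gradient variance along the trajectory is therefore bounded, as required in [1]. Repeating the data ensures $b\le n$.

### 2.3 Batch-size curves

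An *instance* consists of a problem, an initial point, and a precision $\epsilon>0$. Using the mean-square criterion of [1], define
$$
e_k(b)=\mathbb E\|\nabla f(\theta_k)\|^2,\qquad
K(b)=\inf\Big\{K\ge1:\min_{k<K}e_k(b)\le\epsilon^2\Big\},\qquad N(b)=bK(b).
$$

Fix the loss, $L$, and the learning rate. A function $\kappa:[B]\to(0,\infty)$ is **attainable** if there are instances, indexed by $j$, and numbers $R_j\to\infty$ such that
$$
K_j(b)/R_j\to\kappa(b)\qquad\text{for all }b\in[B].
$$

## 3. Our Results

### 3.1 Least squares with constant or slowly decaying learning rates

**Theorem 3.1 (Attainable curves for $a<1/2$).** *Use the squared loss with (Constant) or (Decay 1). A function $\kappa:[B]\to(0,\infty)$ is attainable if and only if it is nonincreasing. Single-output problems suffice.*

Thus plateaus and drops can occur in any order. In the construction, slowly decaying coordinates control the noise injected into one fast coordinate. Signed combinations of the slow coordinates let us prescribe this noise as a function of time.

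### 3.2 Least squares with rapidly decaying learning rates

**Theorem 3.2 (Diminishing returns for $a\ge1/2$).** *Use the squared loss with (Decay 2) or (Decay 3). For each $r\ge1$, there is a constant $C$, depending only on $T$ and $r$, such that every instance and every $b$ with $K(2b)\le rK(4b)<\infty$ satisfy*
$$
K(2b)-K(4b)\le C\,\big(K(b)-K(2b)+1\big).
$$

The choice $r=2$ covers every speedup that is at most linear. Passing to the limit shows that an attainable curve satisfies
$$
\kappa(b)=\kappa(2b)\quad\Longrightarrow\quad\kappa(2b)=\kappa(4b)\qquad(4b\le B).
$$
Once a doubling brings no gain, the subsequent doublings bring none either. Hence **least squares attains every nonincreasing curve if and only if $a<1/2$.**

### 3.3 Nonquadratic losses

**Theorem 3.3 (Attainable curves for other losses).** *Let $\ell$ satisfy (C1) and not be quadratic. For each of the four learning rates, every function $\kappa:[B]\to(0,\infty)$ is attainable.*

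Among losses satisfying (C1), the quadratic ones are therefore the only ones for which a larger batch never increases the number of iterations. In the construction, the early noise moves a slow coordinate to a position that depends on $b$ in a prescribed way. That position determines the remaining training time.

## 4. Consequences for Critical Batch Sizes

**Theorem 4.1 (SFO complexity of least squares).** *Use the squared loss.*

*(i) For each of the four learning rates, every $m\ge1$, and every $Q>1$, there are an instance and batch sizes $b_1<b_1'<\dots<b_m<b_m'$ such that $QN(b_j)\le N(b_i')<\infty$ for all $i,j$.*

*(ii) Fix a (Decay 1) rate, a (Decay 3) rate, and $b_0\in[B]$. There is one instance on which the unique minimizer of $N$ over $[B]$ is $b_0$ for the first rate and $B$ for the second.*

By (i), an increase in the measured SFO complexity does not show that all efficient batch sizes have been passed. By (ii), converting a critical batch size from one learning rate to another by a fixed factor requires assumptions beyond convexity and smoothness.

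## 5. Conclusion and future work

We determined the attainable batch-size curves for all nonquadratic losses satisfying (C1), and for least squares with $a<1/2$. We also proved that an additional constraint appears for least squares exactly at $a=1/2$.

We have not determined the full attainable set for least squares with $a\ge1/2$, and our constant in Theorem 3.2 is very large. Our examples are ill-conditioned. It remains to find the attainable curves when the condition number is bounded or the learning rate is retuned for each batch size.

## A. Appendix

### A.1 Lemmas

Rescaling $\theta$ lets us assume that $L=1$ and $\alpha<2$. Put $t_k=\sum_{j<k}\alpha_j$ and $\gamma=a/(1-a)$. For some $c_*>0$,
$$
t_k\sim\frac{\alpha T^a}{1-a}k^{1-a},\qquad \alpha_k\sim c_*t_k^{-\gamma},\qquad \frac{\alpha_k}{\alpha_{k+1}}=1+o(\alpha_k).\tag{1}
$$
Auxiliary symbols introduced in Sections A.2–A.5 are local to each proof.

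**Lemma A.1.** *Put $\tau_b=\kappa(b)^{1-a}$. Suppose that, for every $\delta>0$, there are an instance and $\lambda\in(0,\delta)$ with $|\lambda t_{K(b)}-\tau_b|\le\delta$ for all $b\in[B]$. Then $\kappa$ is attainable. Moreover, a positive limit of attainable functions is attainable.*

*Proof.* For the first claim, use (1) with $R=\big((1-a)/(\alpha T^a\lambda)\big)^{1/(1-a)}$. For the second, take a diagonal sequence. ∎

For the squared loss, translate $\theta$ so that $f$ is minimized at $0$. Write
$$
H_i=A_i^\top A_i,\quad H=\mathbb E_iH_i,\quad \Delta_i=H_i-H,\quad g_i=\nabla f_i(0),\quad M_k=I-\alpha_kH,
$$
where $i$ is uniform on $[n]$. The next lemma is the standard second-moment recursion. Its monotonicity consequence goes back to [10].

**Lemma A.2.** *With $s=1/b$, the mean $\bar\theta_k$ and covariance $S_k$ of $\theta_k$ satisfy $\bar\theta_{k+1}=M_k\bar\theta_k$ and*
$$
S_{k+1}=M_kS_kM_k+s\alpha_k^2\,\mathbb E_i\big[\Delta_iS_k\Delta_i+(\Delta_i\bar\theta_k+g_i)(\Delta_i\bar\theta_k+g_i)^\top\big].\tag{2}
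$$
*Consequently $S_k=\sum_{m=1}^ks^mS_{k,m}$, where the matrices $S_{k,m}\succeq0$ do not depend on $s$. Furthermore,*
$$
e_k(b)=\bar e_k+V_k(1/b),\qquad \bar e_k=\|H\bar\theta_k\|^2,\qquad V_k(s)=\operatorname{tr}(H^2S_k).
$$
*In particular, $V_k(s)\le V_k(2s)/2$, and $K$ is nonincreasing.*

*Proof.* Given $\theta_k$, the gradient error is the average of $b$ independent centered copies of $\Delta_i\theta_k+g_i$. This gives both recursions. The remaining claims follow by induction from $S_0=0$. ∎

### A.2 Proof of Theorem 3.1

Necessity follows from Lemma A.2. For sufficiency, Lemma A.1 lets us assume that $\tau_1>\dots>\tau_B$.

**Step 1: The noise profile.** Let $\alpha_\infty=\lim\alpha_k$ and
$$
\Lambda_b=b(2-\alpha_\infty/6)-\alpha_\infty/12.
$$
These numbers increase strictly with $b$ and lie in $[3b/2,2b]$. Put $\tau_*=\tau_B/2$. Choose a continuous, positive, strictly decreasing function $G$ on $[\tau_*,2\tau_1]$ with $G(\tau_*)=4B$ and $G(\tau_b)=\Lambda_b$. Define $\psi_*(\tau)=\sqrt{\tau^\gamma G(\tau)}$ on this interval, and set $\psi_*=\psi_*(\tau_*)$ on $[0,\tau_*]$.

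Fix $\eta\in(0,1/8)$. By the Weierstrass theorem, there are $m$, a unit vector $c\in\mathbb R^m$, and $\varsigma>0$ such that
$$
\psi(\tau):=\sum_{j=1}^mc_je^{-j\tau}\quad\text{satisfies}\quad\Big|\frac{\psi^2}{\varsigma^2\psi_*^2}-1\Big|\le\eta\quad\text{on }[0,2\tau_1].
$$

**Step 2: The problem.** Let $\mathsf D=\operatorname{diag}(1,\dots,m)$. Since $\mathsf D\succeq cc^\top$, we can choose $u_1,\dots,u_m\in\mathbb R^m$ with
$$
\frac23cc^\top+\frac1{3m}\sum_ju_ju_j^\top=\mathsf D.
$$
Write $\theta=(x,v)\in\mathbb R^m\times\mathbb R$. Take zero labels and $3m$ rows: each of $(\pm\sqrt\lambda\,c,\frac12)$ repeated $m$ times, and each $(\sqrt\lambda\,u_j,0)$ once. Condition (C2) holds for small $\lambda$, and $H=\operatorname{diag}(\lambda\mathsf D,\frac16)$.

Put $X_k=\sqrt\lambda\,x_k$ and $Y_k=\mathbb Ev_k^2$. Start from $X_0=(1,\dots,1)$ and $v_0^2=M:=3B\varsigma^2\tau_*^\gamma$. Below, constants are independent of $k$ and $\lambda$, and $\lambda t_k\le2\tau_1$.

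**Step 3: The dynamics.** The $v$-component of one stochastic gradient has mean $v/6$ and variance $(c^\top X)^2/6+v^2/72$. Therefore
$$
Y_{k+1}=\Big(1-\frac{\alpha_kd_k}{6}\Big)Y_k+\frac{\alpha_k^2}{6b}\mathbb E(c^\top X_k)^2,\qquad d_k=2-\frac{\alpha_k}6-\frac{\alpha_k}{12b}\in\Big[\frac32,2\Big].\tag{3}
$$
The inequality $\|\theta_k\|\le\|\theta_0\|$ bounds $X_k$, and then (3) bounds $Y_k$. Also,
$$
X_{k+1}=(I-\lambda\alpha_k\mathsf D)X_k-\lambda\alpha_k\zeta_k,
$$
where the $\zeta_k$ are martingale differences with bounded second moments. Hence $\mathbb E\|X_k-\mathbb EX_k\|^2=O(\lambda^2t_k)=O(\lambda)$ and $\mathbb EX_k=e^{-\lambda t_k\mathsf D}X_0+O(\lambda)$. It follows that
$$
\mathbb E(c^\top X_k)^2=\psi(\lambda t_k)^2+O(\lambda).\tag{4}
$$

Let $o(1)$ refer to $\min\{k,1/\lambda\}\to\infty$, and put $E_k=|Y_k/\alpha_k-\psi(\lambda t_k)^2/\Lambda_b|$. We have $bd_k\to\Lambda_b$, and $\psi(\lambda t_k)^2$ changes by $O(\lambda\alpha_k)$ in one step. Thus (1), (3), and (4) give, for large $k$,
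$$
E_{k+1}\le(1-\alpha_k/6)E_k+o(1)\alpha_k.
$$
For each fixed $k$, $E_k$ is bounded uniformly in $\lambda$. Since $\sum\alpha_k=\infty$, we get $E_k=o(1)$. Using $e_k(b)=Y_k/36+\lambda\mathbb E\|\mathsf DX_k\|^2$, we conclude that
$$
e_k(b)=\frac{\alpha_k}{36}\Big(\frac{\psi(\lambda t_k)^2}{\Lambda_b}+o(1)\Big)+O(\lambda).\tag{5}
$$
This step is valid for every $a\in[0,1)$.

**Step 4: The crossing times.** Set $\epsilon^2=\varsigma^2c_*\lambda^\gamma/36$. Because $a<1/2$, we have $\gamma<1$ and $\lambda=o(\epsilon^2)$.

While $\lambda t_k\le\tau_*$, (4) gives $\mathbb E(c^\top X_k)^2\ge M$ for small $\lambda$. Induction in (3) then gives $Y_k\ge\alpha_kM/(2b)$. By (1) and the monotonicity of $\alpha_k$, we obtain $e_k(b)\ge\frac54\epsilon^2$ throughout this range for small $\lambda$.

For $\tau=\lambda t_k\in[\tau_*,2\tau_1]$, (5) gives
$$
(1-\eta)\frac{G(\tau)}{\Lambda_b}-o(1)\le\frac{e_k(b)}{\epsilon^2}\le(1+\eta)\frac{G(\tau)}{\Lambda_b}+o(1).
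$$
The function $G/\Lambda_b$ decreases strictly through $1$ at $\tau_b$. Taking first $\eta$ and then $\lambda$ small verifies the hypothesis of Lemma A.1. ∎

### A.3 Proof of Theorem 3.2

We may assume that $K(b)<\infty$. Put
$$
k_-=K(4b)-1,\quad k_0=K(2b)-2,\quad k_+=K(b)-1,\quad W=k_+-k_-,\quad h=K(4b).
$$
Suppose that
$$
p_0:=k_+-k_0\le\delta\big(K(2b)-K(4b)\big).
$$
We derive a contradiction for a sufficiently small $\delta=\delta(T,r)\le1$. This proves the theorem with $C=1/\delta$. All constants below depend only on $T$ and $r$.

The assumptions give $1\le p_0\le\delta W$ and $W\le2rh$, so $h\ge1/(2r\delta)$. For $q\ge k_-$ and $p\ge1$,
$$
\alpha_q^2\le\frac{4T}h\le\frac14,\qquad\frac{\alpha_q}{\alpha_{q+p}}\le1+\frac{Tp}h.\tag{6}
$$
The first inequality is the only place where $a\ge1/2$ is used.

**Step 1: The injected noise cannot decrease quickly.** Fix $s=1/(2b)$. A *forced solution* is a solution of (2) on $[k_-,k_+]$ with an arbitrary initial value $S_{k_-}\succeq0$. An *unforced solution* is defined in the same way, with $\bar\theta_k$ and $g_i$ replaced by $0$. For either kind, put
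$$
\phi(k)=\operatorname{tr}(H^2S_k),\qquad\Phi(k)=\phi(k)+\beta,
$$
where $\beta=\bar e_{k_-}-\bar e_{k_+}\ge0$ for a forced solution and $\beta=0$ otherwise.

Let $u_l$ be an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_l\in[0,1]$. Let $P_l(j,k)=\prod_{j\le q<k}(1-\alpha_q\lambda_l)^2$. Let $n_l(q)$ be the quadratic form, at $u_l$, of the matrix $\mathbb E_i[\cdots]$ in (2) at time $q$. Unrolling (2) from time $j$ gives $\phi(k)=I(j,k)+J(j,k)$, where
$$
I(j,k)=\sum_lP_l(j,k)\lambda_l^2\,u_l^\top S_ju_l,\qquad
J(j,k)=s\sum_{q=j}^{k-1}\alpha_q^2\sum_l\lambda_l^2P_l(q+1,k)\,n_l(q).
$$

Let $k_-\le j\le k<k+p\le k_+$. If $p\le k-j$, then
$$
I(j,k)^2\le\phi(j)I(j,k+p),\qquad I(j,k)-I(j,k+p)\le\frac p{k-j}\phi(j).\tag{7}
$$
The first bound follows from Cauchy–Schwarz and $P_l(j,k)\le P_l(k,k+p)$. The second follows from
$$
P_l(j,k)\big(1-P_l(k,k+p)\big)\le2p\alpha_k\lambda_l\,e^{-2(k-j)\alpha_k\lambda_l}\le\frac{p}{k-j}.
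$$

We claim that, without the restriction $p\le k-j$,
$$
\sqrt{J(j,k)}\le\Big(1+\frac{Tp}h\Big)\sqrt{J(j,k+p)}+6\sqrt{\frac{Tp}h\max_{[j,k]}\Phi}.\tag{8}
$$
To prove this, realize $\bar\theta_q$ and $S_q$ as the mean and covariance of a process
$$
\chi_{q+1}=M_q\chi_q-\sqrt s\,\alpha_q(\Delta_{i_q}\chi_q+g_{i_q})
$$
driven by independent uniform indices. Then $n_l(q)=\mathbb E\langle u_l,\Delta_i\chi_q+g_i\rangle^2$, with $i$ independent of the process. Put $\Pi=M_{q+p-1}\cdots M_q$. Since $\mathbb E[\chi_{q+p}\mid\chi_q]=\Pi\chi_q$, the inequalities of Jensen and Minkowski give
$$
\sqrt{n_l(q)}\le\sqrt{n_l(q+p)}+\sqrt{\rho_l(q)},\qquad\rho_l(q)=\mathbb E\langle u_l,\Delta_i(\chi_q-\Pi\chi_q)\rangle^2.
$$
The eigenvalue $\pi_l\in[0,1]$ of $\Pi$ satisfies $1-\pi_l\le p\alpha_q\lambda_l$, so $\lambda_l(1-\pi_l)^2\le p\alpha_q\lambda_l^2(1-\pi_l^2)$. Together with $\mathbb E_i\Delta_i^2\preceq\mathbb E_iH_i^2\preceq H$, this yields
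$$
\sum_l\rho_l(q)\le p\alpha_q\sum_l\lambda_l^2(1-\pi_l^2)\,\mathbb E\langle u_l,\chi_q\rangle^2\le p\alpha_q\Phi(q).
$$
In the last sum, the covariance contributes at most $\phi(q)$. In the forced case, the mean contributes $\bar e_q-\bar e_{q+p}\le\beta$.

Now apply Minkowski's inequality to the double sum defining $J(j,k)$. By (6) and $P_l(q+1,k)\le P_l(q+p+1,k+p)$, the part containing $n_l(q+p)$ is at most the first term of (8). For the other part, use $\lambda^2e^{-2\lambda x}\le9/(2+x)^2$ for $\lambda\in[0,1]$ and $x\ge0$. The square of that part is at most
$$
9p\alpha_j^2\max_{[j,k]}\Phi\sum_{q=j}^{k-1}\frac{\alpha_q}{(2+t_k-t_{q+1})^2}\le\frac{36Tp}h\max_{[j,k]}\Phi,
$$
because the sum is at most $\int_0^\infty(1+x)^{-2}dx=1$. This proves (8).

**Step 2: A weighted maximum principle.** We use a convex weight, an idea borrowed from proofs of backward uniqueness by logarithmic convexity [13]. For $\Gamma\ge2$, put $\vartheta=\Gamma/W$ and
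$$
\omega(k)=\frac{e^{\vartheta(k-k_-)}-1}{e^\Gamma-1}.
$$
We claim that $\Gamma$ and $\mu_0$ can be chosen so that every solution and every $\mu\ge\mu_0$ satisfy
$$
\max_{k\in[k_-,k_+]}e^{\mu\omega(k)}\Phi(k)\le e^7\big(\Phi(k_-)+e^\mu\Phi(k_+)\big).\tag{9}
$$

Write $\Omega=\mu\omega$, and let $k$ attain the maximum. We may assume that the maximum is positive and $k<k_+$. Since (7) and (8) are homogeneous, we normalize $\Phi(k)=1$. By (2) and (6), $\Phi(k+1)\ge1/4$, so $\Omega(k+1)-\Omega(k)\le\log4<2$.

Let $w\ge2$ be the least integer with $x:=\Omega(k+w)-\Omega(k)\ge2$. Minimality and $\Omega'\ge\mu\vartheta e^{-\Gamma}$ give $\vartheta w\le4e^\Gamma/\mu$. Given $\Gamma$, we take $\mu_0$ large enough that $\vartheta w\le1/4$ and $(1+Tw/h)^2\le6/5$. This is possible because $w/h\le2r\vartheta w/\Gamma$. Minimality and $w\le2(w-1)$ also give $x\le2(1+e^{\vartheta w})\le5$. Finally,
$$
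x':=\Omega(k)-\Omega(k-w)=e^{-\vartheta w}x.
$$

Put $j=\max\{k_-,k-w\}$ and $p=\min\{w,k_+-k\}$. By maximality, $\Phi\le e^{x'}\le e^5$ on $[j,k]$. Squaring (8), with $(u+v)^2\le\frac54u^2+5v^2$, gives
$$
J(j,k)\le\tfrac32J(j,k+p)+360e^5Tr\,\vartheta w/\Gamma.
$$
Fix $\Gamma=2880e^5Tr$. Then
$$
1\le I(j,k)+\tfrac32\big(\Phi(k+p)-I(j,k+p)\big)+\vartheta w/8.\tag{10}
$$
Since $2w\le W$, there are three cases.

*Interior case: $j=k-w$ and $p=w$.* Let $R=e^{(x+x')/2}\ge3$. By (7), $I(j,k)\le\Phi(j)/(2R)+RI(j,k+w)/2$. Maximality gives $\Phi(k+w)\le e^{-x}$. Hence (10) implies
$$
1\le\frac{e^{x'}}{2R}+\frac{Re^{-x}}2+\frac{\vartheta w}8=e^{-(x-x')/2}+\frac{\vartheta w}8\le1-\frac{\vartheta w}8,
$$
where we used $(x-x')/2\ge1-e^{-\vartheta w}\ge\vartheta w/2$. This case is impossible.

*Left boundary: $k-w<k_-$.* Here (10) gives $1\le\Phi(k_-)+\frac32e^{-2}+\frac1{32}$, so $\Phi(k_-)\ge1/2$. Since $\Omega(k)\le5$, (9) follows.

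*Right boundary: $k+w>k_+$.* Here (7) and (10) give $1\le\sqrt{e^5\Phi(k_+)}+\frac32\Phi(k_+)+\frac1{32}$, so $\Phi(k_+)\ge e^{-7}$. Since $\Omega(k)\le\mu$, (9) follows.

**Step 3: Comparing the three batch sizes.** Put $U=\epsilon^2-\bar e_{k_+}$. The definitions of $k_\pm$ imply
$$
V_{k_-}(s/2)\le U,\qquad V_{k_+}(2s)\le U,\qquad\bar e_{k_-}-\bar e_{k_+}\le U.
$$
Let $\phi_0$ come from the forced solution with zero initial value. For $m\ge1$, let $\phi_m$ come from the unforced solution with initial value $s^mS_{k_-,m}$. By linearity, $V_k(s)=\sum_{m\ge0}\phi_m(k)$. Recursion (2) is monotone in $s$ and in the initial matrix, so
$$
\sum_m2^{-m}\phi_m(k_-)=V_{k_-}(s/2)\le U,\qquad\sum_m2^m\phi_m(k_+)\le V_{k_+}(2s)\le U.
$$
For $k\ge k_+-W/(2\Gamma)$, we have $\omega(k)\ge1/2$. Apply (9) to the $m$th solution with $\mu=\mu_0+m\log4$, and sum over $m$. This gives
$$
V_k(s)\le C_1U\qquad\text{for }k_+-W/(2\Gamma)\le k\le k_+.\tag{11}
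$$

**Step 4: The contradiction.** Apply (7) and (8) to $\phi(k)=V_k(s)$ with $k=k_0$, $p=p_0$, and $j=k_0-\lfloor W/(4\Gamma)\rfloor$. For small $\delta$, (11) holds on $[j,k_+]$, and $p_0/(k_0-j)\le8\Gamma\delta\le1$. Also, $p_0/h\le2r\delta$. Therefore
$$
V_{k_0}(s)\le V_{k_+}(s)+C_2\sqrt\delta\,U\le\big(\tfrac12+C_2\sqrt\delta\big)U.
$$
The decrements
$$
\bar e_k-\bar e_{k+1}=\sum_l\langle u_l,H\bar\theta_k\rangle^2\big(1-(1-\alpha_k\lambda_l)^2\big)
$$
are nonincreasing for $k\ge k_-$. Thus $\bar e_{k_0}-\bar e_{k_+}\le(p_0/W)U\le\delta U$. For small $\delta$, we conclude that
$$
e_{k_0}(2b)\le\bar e_{k_+}+\big(\tfrac12+\delta+C_2\sqrt\delta\big)U\le\epsilon^2.
$$
This contradicts $k_0=K(2b)-2$. ∎

### A.4 Proof of Theorem 3.3

**Step 1: A process that distinguishes batch sizes.** Let $\mu$ be as in (C1), and fix a rational number $\rho$ with $0<\rho<\min\{1,\alpha_1\mu\}/20$. Let each $\bar\xi_k$ be the mean of $b$ fresh independent variables, uniform on $\{\frac15,\frac15+\rho\}$. Define
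$$
w_0=1,\qquad w_{k+1}=w_k-\alpha_k\bar\xi_k\ell'(w_k).
$$
Then $w_k/2\le w_{k+1}\le(1-\mu\alpha_k/5)w_k$. Consequently,
$$
m_b(E)=\sum_k\alpha_k\,\mathbb E\big[w_k\mathbf 1_{\{w_k\in E\}}\big]
$$
defines a finite measure on $(0,1]$.

The possible values of $w_1$ are $1-\alpha_0\ell'(1)(\frac15+\rho j/b)$, where $0\le j\le b$. They span an interval that is independent of $b$ and has length at most $2\rho$. Since $w_1-w_2\ge\alpha_1\mu/10>2\rho$, no other iterate lies in this interval. The atom with $j=1$ therefore has positive mass under $m_b$ and zero mass under $m_{b'}$ for $b'<b$. Hence $m_1,\dots,m_B$ are linearly independent.

**Step 2: Reading the process with the loss.** We claim that the vectors
$$
P_{\beta,\omega}=\Big(\sum_k\alpha_k\,\mathbb E\big[\ell'(\beta w_k+\omega)-\ell'(\omega)\big]\Big)_{b\in[B]},\qquad\beta,\omega\in\mathbb R,
$$
span $\mathbb R^B$. We use the smoothing argument of [14]. If the claim fails, some nonzero linear combination $m$ of the $m_b$ satisfies
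$$
\int\frac{\ell'(\beta w+\omega)-\ell'(\omega)}w\,dm(w)=0\qquad\text{for all }\beta,\omega.
$$
Convolve in $\omega$ with a smooth compactly supported function $\varphi$, and differentiate $q\ge1$ times in $\beta$ at $0$. This gives
$$
(\ell'*\varphi)^{(q)}(\omega)\int w^{q-1}\,dm(w)=0.
$$
The function $\ell'$ is Lipschitz and not affine, so it is not a polynomial. For each $q$, we can therefore choose $\varphi$ and $\omega$ making the first factor nonzero. All moments of $m$ vanish, so $m=0$, a contradiction.

Next, for $0<\iota\le1/4$, let $x_0=1$ and $x_{k+1}=x_k-\iota\alpha_k\ell'(x_k)$. The series
$$
Q_{\beta,\omega}(b)=\sum_k\alpha_k\,\mathbb E\,\ell'(\beta w_k+\omega x_k)
$$
converges absolutely. As $\iota\to0$, we have $Q_{\beta,\omega}-Q_{0,\omega}\to P_{\beta,\omega}$ by dominated convergence, since the $k$th term is bounded by $|\beta|\alpha_k\mathbb Ew_k$. Fix a rational $\iota$ small enough that the $Q_{\beta,\omega}$ span $\mathbb R^B$.

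The function $\ell'$ is continuous and nondecreasing, and $\ell'(1)>0$. All but countably many values in its range have a single preimage. Choose $z_*>0$ that is the only preimage of $\ell'(z_*)$. Define $Z_b>z_*$ by
$$
\int_{z_*}^{Z_b}\frac{dz}{\ell'(z)}=\tau_b=\kappa(b)^{1-a}.
$$
This is possible because $0<\ell'(z)\le z$ for $z>0$. Finally, choose $(c_r,\beta_r,\omega_r)_{r\in[B]}$ such that
$$
-\sum_rc_rQ_{\beta_r,\omega_r}(b)=Z_b\qquad(b\in[B]).\tag{12}
$$

**Step 3: The problem.** Let $D$ be a large integer, $\lambda=1/D$, and $\nu=\lambda^2$. Use the coordinates
$$
\theta=(\sqrt\lambda\,w^1,\dots,\sqrt\lambda\,w^D,\;x,\;\nu z).
$$
For each $\xi\in\{\frac15,\frac15+\rho\}^D$, take one sample with loss
$$
f_\xi(\theta)=\lambda\sum_j\xi^j\ell(w^j)+\iota\,\ell(x)+\lambda\nu^2\ell(z)+\lambda\nu\sum_{j,r}\ell(\beta_rw^j+\omega_rx+c_r\nu z).\tag{13}
$$
Start from $w^j=x=1$ and $z=0$. Below, constants are independent of $D$.

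In the coordinates $\theta$, the weighted Gram matrix of the rows in the first three terms has norm at most $1/4$. That of the last term has norm $O(\nu)$. All weights are rational. If $M$ is a common denominator, then $Mf_\xi(\theta/\sqrt M)$ is an unweighted sum with repeated rows and satisfies (C2). This substitution multiplies all iterates and gradients by $\sqrt M$, so it suffices to analyze (13).

**Step 4: The dynamics.** Restrict attention to $\lambda t_k\le1+\max_b\tau_b$. The update of $z$ is
$$
z_{k+1}=z_k-\lambda\alpha_k\ell'(z_k)-\alpha_kq_k,\qquad q_k=\lambda\sum_{j,r}c_r\ell'(\beta_rw_k^j+\omega_rx_k+c_r\nu z_k).
$$
Let $h_k=\max\{|x_k|,\max_j|w_k^j|\}$. While $h_k\le1$, condition (C1) gives, for large $D$ and some $c,C>0$,
$$
h_{k+1}\le(1-c\alpha_k)h_k+C\alpha_k\nu^2|z_k|,\qquad|z_{k+1}|\le|z_k|+C\alpha_k(h_k+\nu|z_k|).
$$
Thus $|z_k|+(C/c)h_k$ grows by a factor of at most $1+O(\nu\alpha_k)$ per step. Since $\nu t_k=O(\lambda)$, induction shows that, on every sample path,
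$$
h_k\le1,\qquad z_k=O(1),\qquad h_k=O(e^{-ct_k}+\nu^2),\qquad q_k=O(e^{-ct_k}+\nu).\tag{14}
$$

For fixed $k$, the $w_k^j$ are within $O(\nu)$ of independent copies of the process in Step 1, and $x_k$ is within $O(\nu)$ of the sequence in Step 2. By the law of large numbers, for fixed $k_0$ and $D\to\infty$, $z_{k_0}$ converges in probability to the left side of (12) with its series truncated at $k_0$.

After $k_0$, the total perturbation $\sum\alpha_k|q_k|$ is $O(e^{-ct_{k_0}}+\lambda)$. The remaining map $z\mapsto z-\lambda\alpha_k\ell'(z)$ is a nonexpansive Euler step for
$$
\zeta_b'=-\ell'(\zeta_b),\qquad\zeta_b(0)=Z_b.
$$
Hence, for every $\eta>0$, there is $k_0$ such that
$$
\Pr\Big(\max_{k\ge k_0}|z_k-\zeta_b(\lambda t_k)|\le\eta\Big)\to1\qquad(D\to\infty).\tag{15}
$$
By construction, $\zeta_b$ is positive and decreases strictly through $z_*$ at time $\tau_b$.

**Step 5: The crossing times.** Set $\epsilon=\lambda\nu\ell'(z_*)$ and write $y=(\sqrt\lambda\,w,x)$. The first three terms of (13), averaged over $\xi$, have gradient $(g(y),\lambda\nu\ell'(z))$. Along the trajectory, $\|g(y)\|$ lies between two constant multiples of $\|y\|$. The last term has gradient of norm $O(\nu\|\theta\|)=O(\nu\|y\|+\nu^2)$. Therefore
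$$
\|\nabla f(\theta_k)\|=(1+O(\nu))\sqrt{\|g(y_k)\|^2+\lambda^2\nu^2\ell'(z_k)^2}+O(\nu^2),\qquad\nu^2=o(\epsilon).
$$

Fix a small $\delta>0$. Choose $\eta$ small, then $k_0$ as in (15), and then $D$ large. For $k<k_0$, $x_k$ is bounded away from zero, so $e_k(b)>\epsilon^2$. For $k\ge k_0$ with $\lambda t_k\le\tau_b-\delta$, the same inequality follows from (15) and the choice of $z_*$.

At the first $k$ with $\lambda t_k\ge\tau_b+\delta$, (14) gives $\|y_k\|=O(\nu^2)$. The boundedness of $z_k$ and (15) then give $e_k(b)<\epsilon^2$. Lemma A.1 completes the proof. ∎

### A.5 Proof of Theorem 4.1

**(i)** Let $G(\tau)=\sum_{j=1}^mw_je^{-\mu_j\tau}$, with $w_j,\mu_j>0$ and $G(0)>B$. We first show that $\kappa(b)=(G^{-1}(b))^{1/(1-a)}$ is attainable.

Put $\bar v_k=\prod_{q<k}(1-\alpha_q/2)$ and $Z=\sum_k\alpha_k^2\bar v_k^2\in(0,\infty)$. Choose $c_j$ with $\mu_j^2c_j^2Z/4=w_j$, and take the two samples
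$$
f_\pm(x,v)=\frac\lambda4\sum_j\mu_jx_j^2+\frac{v^2}4\pm\lambda^2v\,c^\top x.
$$
For small $\lambda$, their Hessians lie between $0$ and $I$, so they are least-squares losses satisfying (C2). Start from $(x,v)=(0,1)$. The second moments satisfy
$$
\begin{aligned}
\mathbb Ex_{j,k+1}^2&=(1-\lambda\mu_j\alpha_k/2)^2\,\mathbb Ex_{j,k}^2+\lambda^4c_j^2\alpha_k^2\,\mathbb Ev_k^2/b,\\
\mathbb Ev_{k+1}^2&=(1-\alpha_k/2)^2\,\mathbb Ev_k^2+\lambda^4\alpha_k^2\,\mathbb E(c^\top x_k)^2/b.
\end{aligned}
$$
Consider bounded $\lambda t_k$. From $\|x_k\|\le1$, we obtain successively $\mathbb Ev_k^2=\bar v_k^2+O(\lambda^4)$, $\mathbb E\|x_k\|^2=O(\lambda^4)$, and $\mathbb Ev_k^2=\bar v_k^2+O(\lambda^8)$. Unrolling the first recursion gives, as $\min\{k,1/\lambda\}\to\infty$,
$$
e_k(b)=\bar v_k^2/4+\lambda^6\big(G(\lambda t_k)/b+o(1)\big).
$$
Take $\epsilon^2=\lambda^6$. The first term exceeds $\epsilon^2$ for bounded $k$, and it is $o(\epsilon^2)$ when $\lambda t_k$ is bounded away from zero. Thus $\lambda t_{K(b)}\to G^{-1}(b)$, and Lemma A.1 applies.

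Now take a large even integer $M$, and let $w_j=M^j$, $\mu_j=M^{j(1-a)}$, and $B=M^m/2$. Put $b_j=3M^{j-1}$ and $b_j'=M^j/2$.

Since $G(\tau)\ge M^je^{-\mu_j\tau}$, we have $G^{-1}(b_j')\ge(\log2)/\mu_j$. At $\tau=(\log M)/\mu_j$, the terms of $G$ with index below $j$ sum to at most $\frac32M^{j-1}$. The $j$th term equals $M^{j-1}$, and the later terms tend to zero as $M\to\infty$. Hence $G^{-1}(b_j)\le(\log M)/\mu_j$. It follows that
$$
b_j'\kappa(b_j')\ge\tfrac12(\log2)^{1/(1-a)},\qquad b_j\kappa(b_j)\le\frac{3(\log M)^{1/(1-a)}}M.
$$
Taking $M$ large and then $\lambda$ small proves (i).

**(ii)** Let $\kappa(b)=2b_0$ for $b<b_0$ and $\kappa(b)=1$ for $b\ge b_0$. Then $b\kappa(b)$ has the unique minimizer $b_0$, and this remains true for a nearby strictly decreasing curve. Apply the construction of Section A.2 to that curve and the (Decay 1) rate. For small $\eta$ and $\lambda$, the unique minimizer of $N$ on $[B]$ is $b_0$. The precision satisfies $\epsilon^2\asymp\lambda^\gamma$, with $0<\gamma<1$.

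Run the (Decay 3) rate, with exponent $a'$, on the same instance. Formula (5) holds with $\Lambda_b=2b$, and $e_k(b)$ is bounded away from zero for bounded $k$. The first crossing therefore occurs when
$$
\alpha_k\sim72b\epsilon^2/\psi(0)^2.
$$
Indeed, up to that time $\lambda t_k=O(\lambda^{1-\gamma/\gamma'})\to0$, where $\gamma'=a'/(1-a')>1$. Thus $K(b)\sim R'b^{-1/a'}$ for a scale $R'$ independent of $b$. Since $a'<1$, $N$ is strictly decreasing on $[B]$ for small $\lambda$. ∎
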